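# Finite-Time Convergence of Primal-Dual Distributed Temporal Difference Learning via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the finite-time convergence theorem of Lee and Hu for distributed gradient temporal-difference (DGTD) learning. DGTD is a projected stochastic primal-dual algorithm, and the theorem bounds the duality gap of its averaged iterates with high probability. The difficulty is to control the noise against all comparison points at once. We show that one explicit real supermartingale does this, so that Jensen's inequality and Hoeffding's lemma suffice. No auxiliary iterates, vector concentration inequality, or union bound is used. The sample complexity stated for DGTD follows. We also show that a constant in the companion statement for general saddle-point problems needs a correction, and we prove the corrected statement.

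## 1 Introduction

We give a new convergence proof for DGTD learning [1]. In this reinforcement learning algorithm, $N$ agents evaluate a policy for the average of their private rewards while exchanging parameters over a random network. The problem is written as a convex-concave saddle-point problem on a product $\mathcal Z$ of cubes centered at the origin, and it is solved by projected stochastic gradient steps. The main theorem [1, Proposition 6] states that, after $\mathcal O(\varepsilon^{-2}(1+\ln(1/\delta)))$ iterations, the averaged iterate has duality gap at most $\varepsilon$ with probability at least $1-\delta$.

A standard telescoping sum reduces the theorem to a tail bound for

$$\max_{z\in\mathcal Z}\sum_{k<T}\langle e_k,z-z_k\rangle, \tag{1}$$

where $z_k$ is the iterate and $e_k$ is the gradient noise. For a fixed $z$ the sum is a martingale, but the maximizer depends on the whole trajectory. Let $G$ bound the stochastic gradients and the diameter of $\mathcal Z$. Our observation is that

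$$M_k=\frac G2\sqrt{\Big\|\sum_{j<k}e_j\Big\|^2+(T-k)G^2}-\sum_{j<k}\langle e_j,z_j\rangle$$

is a supermartingale with bounded increments whose last value dominates (1). The term $(T-k)G^2$ reserves the variance of the noise that is still to come.

The contributions are the following.

1. We prove the main theorem of [1] and its consequences for consensus and parameter errors (Propositions 3 and 4). The core of the proof is Steps 1 and 2 of Appendix A. No result of [1] is used.
2. The sample complexity in [1] contains an unspecified constant $C$ that bounds the gradients and diameters. We show that every such constant works when $\delta\le e^{-1/2}\approx0.61$, and that $\sqrt2$ times any such constant works for all $\delta$.
3. The statement for general saddle-point problems [1, Proposition 2] allows every such $C$ for all $\delta$. We show that this is false for each $\delta>e^{-1/2}$, and we prove a corrected version on arbitrary compact convex sets. These additions are not needed for the DGTD theorem.

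*Related works:* The deterministic half of our proof is the usual regret bound for projected gradient steps [2], applied to saddle points as in [3, 4]. The simplification lies in the treatment of (1), for which two methods are established.

The first is the ghost-iterate method of Nemirovski, Juditsky, Lan and Shapiro [4], also used in [5–7]. It runs a second projected algorithm driven by the noise, chooses its step-sizes, bounds its regret, and applies a tail bound to a martingale that couples the two algorithms. Its shortest form known to us, for bounded noise, is in [8, Section 1]. In our proof, one application of Jensen's inequality replaces the second algorithm and its analysis.

The second method splits (1) into a real martingale and the norm of a vector martingale [9, Appendix D]. It needs two tail bounds and a union bound, and one of the tail bounds is a dimension-free vector inequality of the type proved by Pinelis [10]. The recent analysis in [11] bounds the gap in expectation. The proof in [1] uses Bernstein's inequality with separate increment and variance estimates, and it treats only a fixed comparison point (see Remark 1).

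The square-root function in $M_k$ is not new. It is the potential of the minimax strategy for online linear optimization of Abernethy, Bartlett, Rakhlin and Tewari [12]; see also [13]. The link between such potentials and martingale inequalities is developed in [8, 14], following Burkholder. What we add is the direct application of Hoeffding's lemma to this potential together with the iterate term, so that no strategy has to be extracted from it.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\otimes$ for the Kronecker product, and $\Gamma_{\mathcal Z}$ for the projection onto a closed convex set $\mathcal Z$. A set is *symmetric* if $\mathcal Z=-\mathcal Z$. Given a filtration $(\mathcal F_k)$, we put $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. Sums over $k<T$ start at $k=0$.

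### 2.2 Multi-agent model and random communication network

A fixed joint policy $\pi$ induces a finite Markov chain with transition matrix $P^\pi$ and positive stationary distribution $d$. Let $D:=\operatorname{diag}(d)$, and let $\gamma\in(0,1)$ be the discount factor. The feature matrix $\Phi$ has full column rank $q$ and rows $\phi(s)^\top$.

At iteration $k$, agent $i$ observes $s_i\sim d$, $s_i'\sim P^\pi(s_i,\cdot)$, and a reward $\hat r_i\in[0,\sigma]$ with $\mathbb E[\hat r_i\mid s_i]=r_i^\pi(s_i)$. The agents communicate over a random undirected graph with Laplacian $L(k)$. The samples and the graph are i.i.d. over $k$. No independence among agents is required.

## 3 Stochastic primal-dual algorithm for saddle-point problem

This section treats a general saddle-point problem. Let $\mathcal X,\mathcal W$ be compact convex sets, and let $\mathcal L(x,w)$ be differentiable, convex in $x\in\mathcal X$, and concave in $w\in\mathcal W$.

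**Definition 1 ($\varepsilon$-saddle set [1]).** Put

$$\operatorname{Gap}(\hat x,\hat w):=\max_{x\in\mathcal X,\,w\in\mathcal W}\big(\mathcal L(\hat x,w)-\mathcal L(x,\hat w)\big).$$

The set $\mathcal H_\varepsilon$ consists of the points of $\mathcal X\times\mathcal W$ whose gap is at most $\varepsilon$.

Starting from $(x_0,w_0)\in\mathcal X\times\mathcal W$, the algorithm performs the updates

$$\begin{aligned}
x_{k+1}&=\Gamma_{\mathcal X}\big(x_k-\alpha_k(\mathcal L_x(x_k,w_k)+\varepsilon_k)\big),\\
w_{k+1}&=\Gamma_{\mathcal W}\big(w_k+\alpha_k(\mathcal L_w(x_k,w_k)+\xi_k)\big),
\end{aligned}\tag{2}$$

where $\mathcal L_x,\mathcal L_w$ are the partial gradients and $\alpha_k=\alpha_0/\sqrt{k+1}$ with $\alpha_0>0$. Its output is $(\hat x_T,\hat w_T):=\frac1T\sum_{k<T}(x_k,w_k)$. Let $\mathcal F_k$ be the history before the noise $(\varepsilon_k,\xi_k)$ is drawn.

**Assumption 1.** For all $k$, we have $\mathbb E_k\varepsilon_k=0$, $\mathbb E_k\xi_k=0$ and, almost surely,

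$$\max\big\{\|\mathcal L_x(x_k,w_k)+\varepsilon_k\|,\ \|\mathcal L_w(x_k,w_k)+\xi_k\|,\ \operatorname{diam}\mathcal X,\ \operatorname{diam}\mathcal W\big\}\le C \tag{3}$$

for a constant $C>0$.

This covers both i.i.d. noise and the iterate-dependent noise of DGTD. The following bound is proved in Appendix A.

**Proposition 1.** *Under Assumption 1, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{Gap}(\hat x_T,\hat w_T)\le\frac{C^2}{\sqrt T}\Big(\frac1{\alpha_0}+2\alpha_0+c+2\sqrt{2\ln(1/\delta)}\Big), \tag{4}$$

*where $c=1$ if $\mathcal X$ and $\mathcal W$ are symmetric, and $c=2$ in general.*

To turn (4) into a sample complexity, define

$$\Omega_1:=\frac{8C^2\big((\alpha_0+2)^2C^2+(\alpha_0+4)\varepsilon/6\big)}{\varepsilon^2}\ln\frac1\delta,$$

$$\Omega_2:=\frac{4C^4(2\alpha_0^{-1}+\alpha_0)^2}{\varepsilon^2},\qquad
\Omega_2':=\frac{4C^4(2\alpha_0^{-1}+2\alpha_0)^2}{\varepsilon^2}.$$

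The thresholds $\Omega_1$ and $\Omega_2$ are those of [1].

**Corollary 1.** *Let Assumption 1 hold, and let $\varepsilon>0$, $\delta\in(0,1)$ and $T\ge\Omega_1$. Then $\mathbb P[(\hat x_T,\hat w_T)\in\mathcal H_\varepsilon]\ge1-\delta$ in each of the following cases:*

1. *$T\ge\Omega_2'$;*
2. *$T\ge\Omega_2$, the sets are symmetric, and either $\alpha_0\le1$ or $\delta\le e^{-1/2}$;*
3. *$T\ge\Omega_2$ and $\delta\le1/5$.*

**Proof.** Put $a:=\alpha_0$, $u:=\varepsilon\sqrt T/C^2$ and $\tau:=\sqrt{2\ln(1/\delta)}$. By (4), we need $1/a+2a+c+2\tau\le u$. The condition $T\ge\Omega_1$ gives $u\ge2(a+2)\tau$. It therefore suffices to show $u\ge u_c:=\frac{a+2}{a+1}(1/a+2a+c)$, where

$$u_1=2a+3+\frac2{a(a+1)}\ \le\ u_2=(a+2)\Big(2+\frac1{a(a+1)}\Big)\ \le\ 2a+4+\frac2a.$$

In case 1, $u\ge4a+4/a\ge u_2$, because $a+1/a\ge2$.

In case 2, $u\ge2a+4/a=u_1+\frac{(1-a)(3a+2)}{a(a+1)}$, which settles $a\le1$. Otherwise $a>1$ and $\tau\ge1$, so $u\ge2a+4\ge u_1$.

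In case 3, if $a\le1/2$ then $u\ge2a+4/a\ge u_2$. If $a>1/2$, then $\tau>5/3$ gives $u\ge\frac{10}3(a+2)\ge u_2$. ∎

The bound $e^{-1/2}$ in case 2 cannot be raised. Appendix B proves the following.

**Proposition 2.** *For every $\delta\in(e^{-1/2},1)$ there is a problem on symmetric intervals, with i.i.d. noise satisfying Assumption 1 for $C=1$, and there are $\alpha_0$, $\varepsilon$ and $T\ge\max\{\Omega_1,\Omega_2\}$, such that $\mathbb P[(\hat x_T,\hat w_T)\in\mathcal H_\varepsilon]<1-\delta$.*

**Remark 1.** Thus [1, Proposition 2] does not hold as printed. Its proof evaluates $\int_0^Tt^{-1/2}dt$ as $\sqrt T$. Restoring the factor $2$ turns $\Omega_2$ into exactly $\Omega_2'$, so case 1 is the corrected statement. That proof also fixes $(x,w)$ before applying Bernstein's inequality, whereas Definition 1 requires one event that serves all $(x,w)$. Proposition 1 provides such an event.

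## 4 Primal-dual distributed GTD algorithm

We now apply the previous section to DGTD. Define

$$A:=I_N\otimes\Phi^\top D\Phi,\qquad B:=I_N\otimes\Phi^\top D(I-\gamma P^\pi)\Phi,\qquad \bar L:=\mathbb E[L(k)]\otimes I_q,$$

and let $b$ stack the vectors $\Phi^\top Dr_i^\pi$. The variables $\theta,v,\mu,w\in\mathbb R^{Nq}$ stack the local parameters. With $x=(\theta,v,\mu)$ and $\kappa\ge0$, the Lagrangian of [1] is

$$\mathcal L(x,w)=\tfrac12\theta^\top A\theta-b^\top\theta+\tfrac12\|v\|^2+\langle B^\top\theta-\bar Lv-\bar L\mu,\,w\rangle-\tfrac\kappa2w^\top\bar Lw. \tag{5}$$

It is convex-concave because $A\succ0$ and $\bar L\succeq0$. As in [1], each of the four variables is confined to a cube centered at the origin. The first three cubes form $\mathcal X$, and the last is $\mathcal W$.

**Algorithm 1 (DGTD [1]).** Start in $\mathcal X\times\mathcal W$. At iteration $k$, let $A_k$ and $B_k$ be block diagonal with blocks $\phi(s_i)\phi(s_i)^\top$ and $\phi(s_i)(\phi(s_i)-\gamma\phi(s_i'))^\top$, respectively. Let $b_k$ stack the vectors $\hat r_i\phi(s_i)$, and let $\bar L_k:=L(k)\otimes I_q$. With $\Gamma$ denoting the projection onto the relevant cube, set

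$$\begin{aligned}
\theta_{k+1}&=\Gamma\big(\theta_k-\alpha_k(A_k\theta_k+B_kw_k-b_k)\big),\\
v_{k+1}&=\Gamma\big(v_k-\alpha_k(v_k-\bar L_kw_k)\big),\\
\mu_{k+1}&=\Gamma\big(\mu_k+\alpha_k\bar L_kw_k\big),\\
w_{k+1}&=\Gamma\big(w_k+\alpha_k(B_k^\top\theta_k-\bar L_k(v_k+\mu_k+\kappa w_k))\big).
\end{aligned}$$

Output the averages $\hat x_T=(\hat\theta_T,\hat v_T,\hat\mu_T)$ and $\hat w_T$ over $k<T$.

The next result is the main theorem [1, Proposition 6]. There $C$ is specified only as some constant for which the bounds (3) hold. The last sentence below makes the choice explicit.

**Proposition 3 (Finite-time convergence I).** *Run Algorithm 1 with $\alpha_k=\alpha_0/\sqrt{k+1}$. There is a constant $C$ satisfying (3) such that, for all $\alpha_0>0$, $\varepsilon>0$ and $\delta\in(0,1)$,*

$$T\ge\omega(\varepsilon,\delta):=\max\{\Omega_1,\Omega_2\}\quad\Longrightarrow\quad\mathbb P[(\hat x_T,\hat w_T)\in\mathcal H_\varepsilon]\ge1-\delta.$$

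*If $C_0$ is any constant satisfying (3), one can always take $C=\sqrt2\,C_0$, and one can take $C=C_0$ whenever $\delta\le e^{-1/2}$ or $\alpha_0\le1$.*

**Proof.** The data $(A_k,B_k,b_k,\bar L_k)$ are independent of the past and have mean $(A,B,b,\bar L)$. Hence Algorithm 1 is the iteration (2) for the Lagrangian (5), with conditionally centered noise. The data and the cubes are bounded, so (3) holds with a constant that does not depend on $\alpha_0,\varepsilon,\delta$ or $T$.

The cubes are symmetric, so case 2 of Corollary 1 gives the claim for $C=C_0$. For $C=\sqrt2\,C_0$, we have $\Omega_1(C)\ge\Omega_1(C_0)$ and $\Omega_2(C)\ge\Omega_2'(C_0)$, so case 1 applies with the constant $C_0$. ∎

The bounds of [1, Proposition 7], read for the averaged iterates as in their proof, now follow from a single identity.

**Proposition 4 (Finite-time convergence II).** *In the setting of Proposition 3, suppose as in [1, Assumption 4] that $\mathcal X\times\mathcal W$ contains a point $(x^*,w^*)=(\theta^*,v^*,\mu^*,w^*)$ at which $\nabla\mathcal L=0$. Put*

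$$m:=\frac{\min\{\lambda_{\min}(A^2),1\}}{2\sqrt{\lambda_{\max}(A^2+I)}}.$$

*If $\kappa>0$ and $T\ge\omega(\kappa\varepsilon/2,\delta)$, then $\mathbb P[\hat w_T^\top\bar L\hat w_T\le\varepsilon]\ge1-\delta$. If $T\ge\omega(m\varepsilon,\delta)$, then $\mathbb P[\|\hat\theta_T-\theta^*\|^2+\|\hat v_T\|^2\le\varepsilon]\ge1-\delta$.*

**Proof.** Stationarity in $\mu$ and $v$ gives $\bar Lw^*=0$ and $v^*=0$. Expanding the quadratic (5) at $(x^*,w^*)$ yields

$$\mathcal L(\hat x_T,w^*)-\mathcal L(x^*,\hat w_T)=\tfrac12(\hat\theta_T-\theta^*)^\top A(\hat\theta_T-\theta^*)+\tfrac12\|\hat v_T\|^2+\tfrac\kappa2\hat w_T^\top\bar L\hat w_T.$$

The left side is at most the gap, and the three terms on the right are nonnegative. Since $m\le\frac12\min\{\lambda_{\min}(A),1\}$, both claims follow from Proposition 3. ∎

## 5 Conclusion

The finite-time convergence of DGTD follows from one telescoping sum and one real supermartingale. For general saddle-point problems on symmetric sets, the thresholds of [1] hold for all $\alpha_0$ and all admissible $C$ exactly when $\delta\le e^{-1/2}$. With one coefficient corrected, they hold for all $\delta$ and all compact convex sets. We have not decided whether the correction is needed on nonsymmetric sets when $1/5<\delta\le e^{-1/2}$, a case that does not arise for DGTD.

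## Appendix A. Proof of Proposition 1

The only concentration result we need is the scalar Azuma–Hoeffding inequality.

**Lemma 1.** *Let $(M_k)_{k=0}^T$ be a real supermartingale, and let $\beta>0$. Suppose that each $M_{k+1}$ lies within $\beta$ of an $\mathcal F_k$-measurable random variable. Then $M_T\le M_0+\beta\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$.*

**Proof.** Hoeffding's lemma [15] states that $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2\beta^2/2}$ if $Y$ lies in an interval of length $2\beta$. Applying it conditionally to each increment gives $\mathbb Ee^{\lambda(M_T-M_0)}\le e^{T\lambda^2\beta^2/2}$ for $\lambda>0$. Now use Markov's inequality with $\lambda=\beta^{-1}\sqrt{2\ln(1/\delta)/T}$. ∎

Write

$$z=(x,w),\quad\mathcal Z=\mathcal X\times\mathcal W,\quad F=(\mathcal L_x,-\mathcal L_w),\quad e_k=(\varepsilon_k,-\xi_k),\quad g_k=F(z_k)+e_k,\quad G=\sqrt2\,C.$$

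Then $z_{k+1}=\Gamma_{\mathcal Z}(z_k-\alpha_kg_k)$, $\|g_k\|\le G$ and $\operatorname{diam}\mathcal Z\le G$. Moreover, $\mathbb E_ke_k=0$ and $\mathbb E_k\|e_k\|^2\le\mathbb E_k\|g_k\|^2\le G^2$.

**Step 1: the telescoping sum.** Fix $z\in\mathcal Z$ and put $\mathcal E_k:=\|z_k-z\|^2\le G^2$. Since the projection is nonexpansive,

$$\langle g_k,z_k-z\rangle\le\frac{\mathcal E_k-\mathcal E_{k+1}}{2\alpha_k}+\frac{\alpha_kG^2}2.$$

As $1/\alpha_k$ increases, summation by parts bounds the sum of the first terms by $G^2/(2\alpha_{T-1})$. Also $\sum_{k<T}\alpha_k\le2\alpha_0\sqrt T$. By convexity and concavity, we obtain, for every $z\in\mathcal Z$,

$$\begin{aligned}
T\big(\mathcal L(\hat x_T,w)-\mathcal L(x,\hat w_T)\big)&\le\sum_{k<T}\big(\mathcal L(x_k,w)-\mathcal L(x,w_k)\big)\le\sum_{k<T}\langle g_k-e_k,z_k-z\rangle\\
&\le C^2\sqrt T\Big(\frac1{\alpha_0}+2\alpha_0\Big)+\sum_{k<T}\langle e_k,z-z_k\rangle.
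\end{aligned}\tag{6}$$

**Step 2: the supermartingale.** Suppose that $\mathcal Z$ is symmetric, so that $\|z\|\le G/2$ on $\mathcal Z$. Define

$$S_k:=\sum_{j<k}e_j,\qquad\psi_k(p):=\sqrt{\|p\|^2+(T-k)G^2},\qquad M_k:=\frac G2\psi_k(S_k)-\sum_{j<k}\langle e_j,z_j\rangle.$$

Then $M_0=C^2\sqrt T$. By the Cauchy–Schwarz inequality, the last sum in (6) is at most $M_T$ for every $z\in\mathcal Z$.

For $\mathcal F_k$-measurable $p$, Jensen's inequality gives

$$\mathbb E_k\psi_{k+1}(p+e_k)\le\sqrt{\|p\|^2+\mathbb E_k\|e_k\|^2+(T-k-1)G^2}\le\psi_k(p). \tag{7}$$

Taking $p=S_k$ shows that $(M_k)$ is a supermartingale.

Given the past, $M_{k+1}$ is a $G$-Lipschitz function of $g_k$, because $\psi_{k+1}$ is $1$-Lipschitz and $\|z_k\|\le G/2$. So $M_{k+1}$ lies within $G^2$ of its value at $g_k=0$. Lemma 1 with $\beta=G^2=2C^2$ now gives

$$M_T\le C^2\sqrt T\big(1+2\sqrt{2\ln(1/\delta)}\big)$$

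with probability at least $1-\delta$. Together with (6), this proves (4) with $c=1$, which is all that DGTD requires.

**Extension to nonsymmetric sets.** Translate so that $0\in\mathcal Z$. Then $\|z\|\le G$ on $\mathcal Z$. Replace $M_k$ by

$$M_k:=\inf_p\Big\{G\psi_k(p)+\max_{z\in\mathcal Z}\langle S_k-p,z\rangle\Big\}-\sum_{j<k}\langle e_j,z_j\rangle.$$

The expression in braces is nonnegative and continuous in $p$, so the infimum is finite and may be taken over a countable dense set. The four properties used in Step 2 persist.

- Taking $p=0$ gives $M_0\le2C^2\sqrt T$.
- Since $G\psi_T(p)\ge\langle p,z\rangle$ on $\mathcal Z$, the last sum in (6) is at most $M_T$.
- Use the candidate $p+e_k$ in $M_{k+1}$, apply (7), and take the infimum over $p$. This gives $\mathbb E_kM_{k+1}\le M_k$.
- As a function of $g_k$, $M_{k+1}$ is an infimum of maxima of affine functions with slopes $z-z_k$. It is therefore $G$-Lipschitz.

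Lemma 1 with $\beta=G^2$ gives (4) with $c=2$. ∎

## Appendix B. Proof of Proposition 2

We keep the notation of Appendix A. Let $a=\alpha_0\ge10$ and $\eta=a^{-2}$, and take

$$\mathcal X=[-\eta,1-\eta],\qquad\mathcal W=[-\tfrac12,\tfrac12],\qquad\mathcal L(x,w)=\eta xw,\qquad z_0=0.$$

A translation of $x$ makes $\mathcal X$ symmetric without changing the gap. Let all $\varepsilon_k,\xi_k$ be independent and uniform on $\{\pm(1-\eta)\}$. Both coordinates of $g_k$ have absolute value in $[1-2\eta,1]$, so Assumption 1 holds with $C=1$. We show that (6) is almost an equality for this problem.

**Claim.** Almost surely, $\|z_k\|\le10\eta$ for all large $k$.

**Proof of Claim.** Let $\mathcal Z'$ be the closed $\eta/2$-neighborhood of $\mathcal Z$. In polar coordinates $(\rho,\vartheta)$ with $\vartheta\in(-\pi,\pi]$, put $V:=\rho-\eta\vartheta-6\eta$ and $Y:=\max\{V,0\}$. The function $Y$ vanishes on the disk $\rho<2\eta$, which contains every point of $\mathcal Z'$ where $V$ is not smooth. Thus, on $\mathcal Z'$, $Y$ is Lipschitz and $Y^3$ is twice continuously differentiable, with Hessian bounded by a constant times $Y$. Since $F=(\eta w,-\eta x)$, we have $\langle\nabla V,F\rangle=\eta^2$ wherever $Y>0$.

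Projecting a point $y\in\mathcal Z'\setminus\mathcal Z$ does not increase $Y$. Indeed, let $\nu$ be the unit vector along $y-\Gamma_{\mathcal Z}(y)$. Since $\eta\nu\in\mathcal Z$, we have $\langle\nu,z\rangle\ge\eta$ on the segment from $\Gamma_{\mathcal Z}(y)$ to $y$. Hence $\langle\nabla V,\nu\rangle\ge\eta/\rho-\eta/\rho=0$ wherever $Y>0$ on that segment.

Put $Y_k:=Y(z_k)$. Once $\sqrt2\alpha_k\le\eta/2$, Taylor's formula and the arithmetic-geometric mean inequality give

$$\mathbb E_kY_{k+1}^3\le Y_k^3-3\eta^2\alpha_kY_k^2+K\alpha_k^2(Y_k+\alpha_k)\le Y_k^3-\eta^2\alpha_kY_k^2+K'\alpha_k^3,$$

with constants $K,K'$ depending only on $\eta$. From that index on,

$$Y_k^3+\eta^2\sum_{j<k}\alpha_jY_j^2+K'\sum_{j\ge k}\alpha_j^3$$

is a nonnegative supermartingale, so it converges almost surely. Therefore $\sum\alpha_kY_k^2<\infty$ and $Y_k$ converges. Since $\sum\alpha_k=\infty$, the limit is $0$, and $\limsup\|z_k\|\le(6+\pi)\eta<10\eta$. ∎

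Below, $a$ is fixed, $T\to\infty$, and $o_{\mathbb P}$ refers to convergence in probability. Define $p_k$ by $x_{k+1}=x_k-\alpha_k(\eta w_k+\varepsilon_k-p_k)$. The sum $\sum_{k<T}\alpha_k\varepsilon_k$ has variance $\mathcal O(\ln T)$, so

$$\sum_{k<T}\alpha_kp_k=x_T+\sum_{k<T}\alpha_k(\eta w_k+\varepsilon_k)\le\eta a\sqrt T+o_{\mathbb P}(\sqrt T). \tag{8}$$

By the Claim, for all large $k$ the projection acts only at the side $x=-\eta$, and then $0\le p_k\le1$. The two points $z=(-\eta,\pm\frac12)$ lie on that side. For either of them and all large $k$, Pythagoras' theorem gives

$$\langle g_k,z_k-z\rangle=\frac{\mathcal E_k-\mathcal E_{k+1}}{2\alpha_k}+\frac{\alpha_k}2\big(\|g_k\|^2-p_k^2\big)\ge\frac{\mathcal E_k-\mathcal E_{k+1}}{2\alpha_k}+\alpha_k\Big(1-4\eta-\frac{p_k}2\Big).$$

The first terms sum to at least $-\mathcal E_T/(2\alpha_{T-1})\ge-\sqrt T/a$. Using (8) and $\sum_{k<T}\alpha_k=2a\sqrt T+\mathcal O(1)$, we get

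$$\sum_{k<T}\langle g_k,z_k-z\rangle\ge\Big(2a-\frac{10}a\Big)\sqrt T-o_{\mathbb P}(\sqrt T).$$

Since $\mathcal L$ is bilinear, the first line of (6) consists of equalities. Choosing the better of the two points $z$ yields

$$\sqrt T\operatorname{Gap}(\hat x_T,\hat w_T)\ge2a-\frac{10}a+\frac{|\sum_{k<T}\xi_k|}{2\sqrt T}-Q_T-o_{\mathbb P}(1), \tag{9}$$

where $Q_T:=T^{-1/2}\sum_{k<T}\langle e_k,z_k+(\eta,0)\rangle$. Orthogonality of martingale differences, the Claim and bounded convergence give $\limsup\mathbb EQ_T^2\le(11\eta)^2$. By Chebyshev's inequality, $\limsup\mathbb P[Q_T>1/a]\le121/a^2$.

Now take $\varepsilon:=(2a+4/a)/\sqrt T$, so that $T=\Omega_2$. If the gap is at most $\varepsilon$, and both $Q_T$ and the remainder in (9) are at most $1/a$, then $|\sum_{k<T}\xi_k|\le32\sqrt T/a$. The central limit theorem therefore gives

$$\limsup_{T\to\infty}\mathbb P[(\hat x_T,\hat w_T)\in\mathcal H_\varepsilon]\le\frac{32}a+\frac{121}{a^2}.$$

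On the other hand,

$$\lim_{T\to\infty}\frac{\Omega_1}T=2\ln(1/\delta)\Big(\frac{a+2}{a+2/a}\Big)^2.$$

Since $2\ln(1/\delta)<1$, we can fix $a$ so large that the first bound is below $1-\delta$ and the second limit is below $1$. Every sufficiently large $T$ then has the required properties. ∎
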